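# The maximin weight for cumulative slicing of sparse functional data

Claude

*Autonomous unpublished manuscript*

## Summary

Functional cumulative slicing depends on a weight function, whose optimal choice was left open by Yao, Lei & Wu (2015). We solve this problem in the maximin sense for single-index models with a monotone inverse regression curve. For sparse designs and weak signals, and under growth conditions on the truncation and the weight, the weight affects the leading term of the loss only by multiplying the sample size by an explicit efficiency factor. No weight has worst-case efficiency above a constant that we determine exactly, approximately 0·6428. With centred slices, the weight $\{u(1-u)\}^{-2}$ on the quantile scale attains this bound, uniquely up to scale. Every bounded weight has worst-case efficiency zero. We also construct a sequence of Gaussian models along which the new weight attains the minimax rate, while the constant weight gives an estimator asymptotically orthogonal to the true direction.

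*Some key words*: Cumulative slicing; Linear programming bound; Maximin efficiency; Single-index model; Sparse functional data.

## 1. Introduction

Suppose that a scalar response depends on a random curve $X$ through one projection,
$$Y=g(\langle\beta,X\rangle;\epsilon), \tag{1}$$
where the link $g$ is unknown and $\epsilon$ is independent of $X$. Inverse regression (Li, 1991) recovers the direction of $\beta$ without fitting $g$. Cumulative slicing (Zhu et al., 2010) does so by cutting the range of $Y$ in two at every possible point and combining the results with a weight $w$. Yao et al. (2015) extended it to curves measured with error at a few random times. They worked with $w\equiv1$ and listed the optimal choice of $w$ as an open question, in both the functional and the multivariate settings. Their convergence rate does not involve $w$, so it cannot say how much a better weight would gain.

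In this article we determine the limit of that gain. For weak signals we obtain the leading term of the loss, in which the weight appears only through an efficiency between zero and one. We then maximize the smallest efficiency over monotone inverse regression curves. Yao et al. (2015) proposed weighting as a remedy for unstable slices with few subjects, which suggests giving those slices less weight. The maximin weight instead diverges at both ends of the response distribution.

Earlier work on efficiency has taken other routes. Duan & Li (1991) derived the asymptotic covariance of single-index slicing regression, and Chen & Li (1998) interpreted sliced inverse regression as a search for the best transformation of the response; our efficiency factor rests on that interpretation. Cook & Ni (2005) combined a fixed set of slices optimally, Cook & Zhang (2014) fused several slicing schemes, and Zeng et al. (2014) added within-slice covariances to cumulative slicing. Ma & Zhu (2013) attained the semiparametric bound for vector predictors by estimating the efficient score. We know of no result that identifies an optimal weight for cumulative slicing itself.

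For functional predictors, recent work has concerned rates. Chen et al. (2023) obtained the minimax rate for the central subspace from complete curves, with the signal bounded away from zero, and Tian et al. (2023) studied a slicing-free estimator for complete curves. Yan & Yao (2026a,b) obtained minimax rates for the linear model with discretely observed curves. Our rate has their sparse-design exponent, with the sample size multiplied by the signal strength as in Lin et al. (2021). Our main contribution is the exact efficiency bound and the weight that attains it.

The maximin criterion follows Hodges & Lehmann (1956) and Gastwirth (1966). We use the logit change of variable familiar from Anderson & Darling (1952), and a related tail weighting occurs in the goodness-of-fit tests of Zhang (2002). The key inequality is proved by the linear programming method of Cohn & Elkies (2003) and Cohn & Kumar (2007).

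## 2. Methodology

### 2·1. *Weighted cumulative slicing for sparse functional data*

Let $X$ be a centred process on $[0,1]$ with covariance operator $\Sigma=\sum_j\alpha_j\phi_j\otimes\phi_j$, where the $\phi_j$ form an orthonormal basis. Put $Z=\langle\beta,X\rangle$ and $\gamma=\Sigma\beta$, and scale $\beta$ so that $\mathrm{var}(Z)=1$.

*Assumption* 1. The linearity condition $E(X\mid Z)=Z\gamma$ holds, the distribution function $F$ of $Y$ is continuous, and $\theta^2=\mathrm{var}\{E(Z\mid Y)\}>0$.

With $V=F(Y)$ it follows that
$$E(X\mid V=v)=\theta\, r(v)\gamma,\qquad \int_0^1r=0,\qquad\int_0^1r^2=1 .$$
We call $r$ the profile. It is nondecreasing whenever the law of $Y$ given $Z$ has an increasing likelihood ratio. This covers an increasing function of $Z$ plus an error with a log-concave density, such as Model II of Yao et al. (2015).

For $n$ independent subjects we observe $Y_i$, the times $T_{il}$ and the measurements $U_{il}=X_i(T_{il})+\varepsilon_{il}$ $(l=1,\ldots,N_i)$. Let $R_i$ be the rank of $Y_i$, and let $\mathcal S_n\subset L^2(0,1)$ consist of the functions that are constant on each cell $((k-1)/n,k/n]$. For $q\in\mathcal S_n$, write $\hat Mq$ for the local linear smooth of the pooled points $\{T_{il},U_{il}\,q(R_i/n)\}$. With $c_u(v)=u-1(v\le u)$, the cumulative slicing operator is
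$$\hat\Lambda=\frac1n\sum_{k=1}^{n-1}w(k/n)\,(\hat Mc_{k/n})\otimes(\hat Mc_{k/n}). \tag{2}$$
Given a covariance estimator $\hat\Sigma$ and a truncation $s=s_n$, let $\hat\Sigma_s^{-1}=\sum_{j\le s}\hat\alpha_j^{-1}\hat\phi_j\otimes\hat\phi_j$. The estimator $\hat\beta$ is the leading eigenfunction of $\hat\Sigma_s^{-1}\hat\Lambda$.

For a measure $W$ on $(0,1)$, define
$$A_Wq=\int\langle c_u,q\rangle\,c_u\,W(\mathrm du).$$
Then (2) equals $\hat MA_W\hat M^*$, where $W$ is the grid measure $n^{-1}\sum_kw(k/n)\delta_{k/n}$. We show in §3 that the estimator built from $\hat MA\hat M^*$ behaves like a regression on the transformed response $(Ar)(V)$. Its efficiency is
$$\mathcal E(A,r)=\frac{\langle r,Ar\rangle^2}{\|r\|^2\,\|Ar\|^2}, \tag{3}$$
read as zero if $Ar=0$. At any signal strength, $\theta^2\mathcal E(A_W,r)$ is the squared correlation between $Z$ and $(A_Wr)(V)$.

In (2) we have expressed the weight through ranks and centred the indicators. The uncentred indicators of Yao et al. (2015) add a constant to $A_Wr$. This leaves the numerator of (3) unchanged and cannot decrease the denominator, so our upper bounds on efficiency also apply to their version.

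### 2·2. *The maximin weight*

By a weight we mean a nonzero measure $W$ with $\int\{u(1-u)\}^{3/2}W(\mathrm du)<\infty$. This makes $A_Wq$ well-defined for bounded $q$, and includes every nonzero grid measure. Let $\mathcal M$ be the set of bounded nondecreasing profiles, and $\mathcal M(B)$ the subset with total variation at most $B$. The worst-case efficiency of $W$ is
$$\mathcal E(W)=\inf_{r\in\mathcal M}\mathcal E(A_W,r).$$
We first determine it up to a constant factor. Put
$$\Omega(u)=\frac1{u(1-u)}\int\{\min(u,v)-uv\}^2\,W(\mathrm dv).$$

**Proposition 1.** *For every weight,*
$$\frac{\inf\Omega}{2\sup\Omega}\le\mathcal E(W)\le\frac{16\inf\Omega}{\sup\Omega}.$$
*In particular, $\mathcal E(W)=0$ whenever $\int u(1-u)W(\mathrm du)<\infty$.*

Thus every bounded weight function has worst-case efficiency zero, and so does the Anderson–Darling weight $\{u(1-u)\}^{-1}$. Now define
$$w_*(u)=\{u(1-u)\}^{-2},\qquad W_*(\mathrm du)=w_*(u)\,\mathrm du,$$
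and
$$\mathcal E_*=\min_{d>0}\rho(d),\qquad \rho(d)=\frac{2(1+d/\sinh d)^2}{3(1+d/\sinh d)+d^2/(\cosh d-1)}. \tag{4}$$
Numerically, $\mathcal E_*\approx0{\cdot}6428$ and the minimum occurs near $d=4{\cdot}8$. The proofs do not use these numerical values.

**Theorem 1.** (i) *The weight $W_*$ satisfies $\mathcal E(W_*)=\mathcal E_*$.*

(ii) *Every weight that is not a multiple of $W_*$ satisfies $\mathcal E(W)<\mathcal E_*$.*

(iii) *For any weights $W_n$ and any $B_n\to\infty$,*
$$\limsup_{n\to\infty}\ \inf_{r\in\mathcal M(B_n)}\mathcal E(A_{W_n},r)\le\mathcal E_* .$$
*If $W_n$ is the grid measure of $w_*$ and also $B_n=o(n^{1/4})$, the infimum converges to $\mathcal E_*$.*

Sliced inverse regression with a single cut at $u$ corresponds to the projection $c_u\otimes c_u/\{u(1-u)\}$. The weight $w_*$ therefore sums two-slice inverse regressions over cuts spread uniformly on the logit scale. The least favourable profiles are long staircases whose steps are equally spaced on that scale.

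## 3. Asymptotic properties

We now show that (3) is the asymptotic efficiency of $\hat\beta$. As is usual in efficiency comparisons, the signal tends to zero. The link, and with it $\theta$ and $r$, may vary with $n$, and so may $\beta$. Conditions on the design and the smoothers are given in the Appendix. Write $b_j=\langle\beta,\phi_j\rangle$, and let $c$ and $C$ denote positive constants.

*Assumption* 2. The law of $X$ is fixed, and $\Sigma(\cdot,\cdot)$ is twice continuously differentiable. For some $a>1$, $\alpha_j\le Cj^{-a}$ and $\alpha_j-\alpha_{j+1}\ge cj^{-a-1}$. For some $b>1/2$ and $C_0\ge\alpha_1^{-1/2}$, the index function belongs to
$$\mathcal B=\{\beta:\langle\beta,\Sigma\beta\rangle=1,\ |b_j|\le C_0j^{-b}\text{ for all }j\}.$$

*Assumption* 3. We have $\theta=o(n^{-1/4})$, and $r$ has total variation at most $n^{1/10}$. Uniformly in $t$, $t'$ and $v$,
$$E\{X(t)X(t')\mid V=v\}\to\Sigma(t,t'),\qquad E\{X^4(t)\mid V=v\}\le C .$$

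*Assumption* 4. The truncation satisfies $s\to\infty$ and $s^{2a+3}=O(n^{1/6})$.

Every such choice of $\theta$ and $r$ is realized, for large $n$, by a Gaussian predictor. Take $X$ Gaussian and let $Y=V$ have conditional density
$$p(v\mid X)=1+\mathrm e^{1/2}\,\theta\,r(v)\sin Z\qquad(0<v<1). \tag{5}$$
Then $V$ is uniform, and $E(Z\mid V)=\theta r(V)$ because $E(Z\sin Z)=\mathrm e^{-1/2}$. By symmetry, conditioning on $V$ does not change the even moments of $X$.

Since only the direction of $\beta$ is identified, we use the loss $\mathcal L(\hat\beta)=\min_{t\in\mathbb R}\|t\hat\beta-\beta\|^2$. With $f_T$ the density of the observation times and $\sigma^2$ the measurement error variance, put
$$\sigma_j^2=\frac1{E(N)}\int_0^1\frac{\Sigma(t,t)+\sigma^2}{f_T(t)}\,\phi_j^2(t)\,\mathrm dt .$$

**Theorem 2.** *Suppose that Assumptions 1–4, A1 and A2 hold. Let $\hat\Lambda=\hat MA\hat M^*$, where $A=A_n$ is nonrandom, nonnegative definite and has range in $\mathcal S_n$. Put $\tau=\mathrm{tr}(A)/\langle r,Ar\rangle$, and assume that*
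$$\|Ar\|_\infty\le n^{1/10}\,\mathrm{tr}(A),\qquad\tau=O(n^{1/10}),\qquad\tau^2s^{2a+1}=o(n\theta^2). \tag{6}$$
*Then*
$$\mathcal L(\hat\beta)=\{1+o_{\mathrm p}(1)\}\left\{\frac1{n\theta^2\,\mathcal E(A,r)}\sum_{j\le s}\frac{\sigma_j^2}{\alpha_j^2}+\sum_{j>s}b_j^2\right\}. \tag{7}$$

The first condition in (6) holds for every grid measure, with or without centring, because a profile of total variation $B$ satisfies
$$|\langle c_u,r\rangle|\le Bu(1-u). \tag{8}$$
For $w_*$ and monotone profiles we show below that $\tau=O(\log n)$.

An oracle that knows $r$ could take $A=q\otimes q$, with $q$ the projection of $r$ onto $\mathcal S_n$, and its efficiency tends to one. By (7), cumulative slicing with $n$ subjects has the leading loss of that oracle with $n\mathcal E(A,r)$ subjects. Theorem 1 then says that $w_*$ needs at most about 1·56 times the oracle's sample size for a monotone profile, and that no weight obeying (6) has a smaller worst-case factor.

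The choice of weight can also decide whether the estimator is consistent.

**Theorem 3.** *Suppose that Assumptions 1–3, A1 and A2 hold, with $n\theta^2=n^\kappa$ and $0<\kappa\le1/10$. Put $\delta_n=(n\theta^2)^{-(2b-1)/(2a+2b)}$.*

(i) *For every sequence of monotone profiles, the estimator based on (2) with $w=w_*$ and $s\asymp(n\theta^2)^{1/(2a+2b)}$ satisfies $\mathcal L(\hat\beta)=O_{\mathrm p}(\delta_n)$.*

(ii) *In model (5) with normal measurement errors, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\beta\in\mathcal B}\ \mathrm{pr}\{\mathcal L(\tilde\beta)\ge c\delta_n\}\ge1/2 ,$$
*where the infimum is over all estimators, including those that know $\Sigma$, $\theta$ and $r$.*

(iii) *Let $r=c_u/\|c_u\|$ with $u=n^{-\kappa}$, and let $w\not\equiv0$ be a fixed nonnegative continuous function on $[0,1]$. For every truncation satisfying Assumption 4, with or without centring,*
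$$\langle\hat\beta,\beta\rangle/(\|\hat\beta\|\,\|\beta\|)\to0\quad\text{in probability}.$$

The profile in (iii) is monotone, so all three parts apply to it in model (5). There the estimator of Yao et al. (2015) with $w\equiv1$ is asymptotically orthogonal to $\beta$, whereas centring and reweighting the same smoothers gives the minimax rate. This does not contradict their consistency theorem, which concerns a fixed model.

## 4. Examples

For the single step $r\propto c_u$, direct integration gives efficiency $5u(1-u)/\{1+2u(1-u)\}$ when $w\equiv1$. The efficiency of $w_*$ is $2/3$ for every $u$. For the linear profile $r\propto v-1/2$ the two efficiencies are $84/85$ and $9/\pi^2$. As Table 1 shows, $w_*$ gives up some efficiency when the signal is central in return for protection when it lies in a tail.

Table 1. *Efficiency (3) of two weights*

| Profile | $w\equiv1$ | $w=w_*$ |
|---|---|---|
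| Linear | 0·988 | 0·912 |
| Step at $u=0{\cdot}5$ | 0·833 | 0·667 |
| Step at $u=0{\cdot}1$ | 0·381 | 0·667 |
| Step at $u=0{\cdot}01$ | 0·049 | 0·667 |
| Infimum over monotone profiles | 0 | 0·643 |

Some restriction such as monotonicity is necessary, even if the weight may depend on $r$. For a positive integer $J$, let
$$r(v)=2^{1/2}\sin(2\pi Jv),\qquad q(v)=2^{1/2}\left[1\{v>1-1/(2J)\}-1\{v\le1/(2J)\}\right].$$
Then $0\le-\langle c_u,r\rangle\le2^{1/2}\min\{u,1-u,1/(2J)\}=\langle c_u,q\rangle$. Hence $\langle r,A_Wr\rangle\le-\langle q,A_Wr\rangle$, and every weight has $\mathcal E(A_W,r)\le\|q\|^2=2/J$.

The bound $\mathcal E_*$ is a limit of cumulative slicing and not of inverse regression in general. If $A$ is the projection onto $H$ equal slices and $r$ has total variation $B$, then $\mathcal E(A,r)=\|Ar\|^2\ge1-B^2/H$. The shortfall $1-\mathcal E_*$ is thus the worst-case cost of using two slices at a time, which is what frees the method from choosing $H$.

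We make no claim for models with several indices. Nor is (7) asserted at a fixed signal strength, where the error in $\hat\Sigma$ need not be negligible.

## Appendix

### *Regularity conditions and auxiliary lemmas*

*Assumption* A1. The $N_i$ are copies of a bounded positive integer variable $N$. The $T_{il}$ have a positive Lipschitz density $f_T$ on $[0,1]$. The $\varepsilon_{il}$ are identically distributed with mean zero, variance $\sigma^2>0$ and a finite fourth moment. These variables are mutually independent and independent of the $(X_i,Y_i)$, and their laws do not depend on $n$.

*Assumption* A2. The smoother $\hat M$ uses a symmetric Lipschitz density $K$ supported on $[-1,1]$ and a bandwidth $h\asymp n^{-1/5}$. The estimator $\hat\Sigma$ is symmetric, with Hilbert–Schmidt error $\|\hat\Sigma-\Sigma\|_{\mathrm H}=O_{\mathrm p}(n^{-1/3})$.

The last rate is the one given by Theorem 2 of Yao et al. (2015) for their covariance smoother with bandwidth of order $n^{-1/6}$. We use no other property of $\hat\Sigma$.

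Let $k_1(x)=\mathrm e^{-|x|}$, and define the convolutions
$$k_2=k_1*k_1=(1+|x|)\mathrm e^{-|x|},\qquad k_3=k_1*k_2=\tfrac12(3+3|x|+x^2)\mathrm e^{-|x|}.$$
All three have positive Fourier transforms. Write
$$Q_i(\nu)=\iint k_i(x-y)\,\nu(\mathrm dx)\,\nu(\mathrm dy),\qquad S_i(d)=\sum_{l\in\mathbb Z}k_i(ld).$$
Summing geometric series gives
$$S_1=\coth(d/2),\qquad S_2=S_1(1+d/\sinh d),\qquad 2S_3=3S_2+S_1d^2/(\cosh d-1),$$
so that $\rho=S_2^2/(S_1S_3)$. By (4), $\rho\to1$ as $d\to0$, and $\rho\to2/3$ from below as $d\to\infty$. The minimum is therefore attained. From now on $d$ is a minimizer, and
$$\lambda=S_2/(2S_1),\qquad\mu=S_2/(2S_3),\qquad4\lambda\mu=\mathcal E_* .$$

**Lemma A1.** *Every finite nonnegative measure $\nu$ on $\mathbb R$ satisfies $Q_2(\nu)\ge\lambda Q_1(\nu)+\mu Q_3(\nu)$. Consequently $Q_2^2\ge\mathcal E_*Q_1Q_3$.*

*Proof.* Put $k=k_2-\lambda k_1-\mu k_3$. It suffices to find a positive definite function $f\le k$, since then $\iint k\,\mathrm d\nu\,\mathrm d\nu\ge\iint f\,\mathrm d\nu\,\mathrm d\nu\ge0$. The choice of $\lambda$, $\mu$ and $d$ gives
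$$\sum_{l\in\mathbb Z}k(ld)=0,\qquad\sum_{l\ge1}l\,k'(ld)=\tfrac14S_2\,(\log\rho)'(d)=0. \tag{A1}$$

For $x\ge0$, $k(x)$ is $\mathrm e^{-x}$ times a quadratic with leading coefficient $-\mu/2$. Let $\tilde k$ be this expression on the whole line, and define
$$G(x)=-\sum_{l\ge1}l\,\tilde k(x+ld)=\mathrm e^{-x}(g_0+g_1x+g_2x^2).$$
Here $g_2>0$. The second identity in (A1) says that $G'(0)=0$, so $g_1=g_0$. Shifting the index of summation gives
$$2G(x)-G(x-d)-G(x+d)=\tilde k(x),\qquad G(d)-G(-d)=\sum_{l\in\mathbb Z}k(ld)=0. \tag{A2}$$
For $y>0$,
$$G(y)-G(-y)=2y^2\sinh y\,\{g_0\ell(y)-g_2\},\qquad\ell(y)=\frac{y\coth y-1}{y^2}=\sum_{j\ge1}\frac2{y^2+\pi^2j^2}.$$
The function $\ell$ is positive and decreases from $1/3$. By (A2), $g_2=g_0\ell(d)$. Hence $g_0>3g_2$, and $G(y)\ge G(-y)$ for $0\le y\le d$.

It follows that $G(|x|)=(g_0-3g_2)k_2(x)+2g_2k_3(x)$ has a positive Fourier transform. Set
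$$f(x)=2G(|x|)-G(|x-d|)-G(|x+d|).$$
Its transform at frequency $\xi$ is that of $G(|\cdot|)$ multiplied by $2-2\cos(d\xi)$, so $f$ is positive definite. By (A2), $f(x)=k(x)$ for $x\ge d$, and
$$k(x)-f(x)=G(d-x)-G(x-d)\ge0\qquad(0\le x\le d).$$
Both functions are even, so $f\le k$. The last assertion of the lemma follows from the arithmetic–geometric mean inequality. □

For the next two lemmas, label the subjects by rank and let $\mathcal V$ denote their values of $V$. Given $\mathcal V$, the subjects are independent. Write $q_k$ for the value of $q\in\mathcal S_n$ on cell $k$, and define $\hat r\in\mathcal S_n$ by $\hat r_k=r(V_k)$. If $F_n$ is the empirical distribution function of the $V_k$ and $B$ is the total variation of $r$, then
$$\|\hat r-r\|^2\le B\int|\hat r-r|\le B\int|F_n(u)-u|\,|\mathrm dr|(u).$$
The right-hand side has mean at most $B^2n^{-1/2}$. Under Assumption 3, therefore,
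$$\|\hat r-r\|=O_{\mathrm p}(n^{-3/20}). \tag{A3}$$

Put $K_h=h^{-1}K(\cdot/h)$ and $z(x)=(1,x/h)^{\mathrm T}$, and define
$$D_k(t)=\sum_lK_h(T_{kl}-t)\,z(T_{kl}-t)\,U_{kl},\qquad\hat J(t)=\frac1n\sum_{k,l}K_h(T_{kl}-t)\,z(T_{kl}-t)z(T_{kl}-t)^{\mathrm T}.$$
Then $\hat Mq=(1,0)\hat J^{-1}\mathcal Dq$, where $\mathcal Dq=n^{-1}\sum_kq_kD_k$. The eigenvalues of $J(t)=E\{\hat J(t)\}$ are bounded away from zero and infinity, uniformly on $[0,1]$. Bernstein's inequality on a polynomially fine grid, together with the Lipschitz continuity of $K$, gives
$$\sup_t\|\hat J(t)-J(t)\|=O_{\mathrm p}[\{\log n/(nh)\}^{1/2}]=O_{\mathrm p}(n^{-1/3}). \tag{A4}$$

Let $\tilde X_k=(1,0)J^{-1}D_k$. Local linear smoothing reproduces linear functions and $\gamma''$ is uniformly bounded, so $E(\tilde X_k\mid\mathcal V)=\theta\hat r_k\gamma_h$ with $\|\gamma_h-\gamma\|\le Ch^2$. Write $\Sigma_s^{-p}=\sum_{j\le s}\alpha_j^{-p}\phi_j\otimes\phi_j$ and $\Pi_s=\Sigma_s^0$, and similarly for $\hat\Sigma$. Finally, put
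$$\zeta_k=\Pi_s\{\tilde X_k-E(\tilde X_k\mid\mathcal V)\},\qquad\Xi q=\frac1n\sum_kq_k\zeta_k .$$

**Lemma A2.** *Under Assumptions 1–4, A1 and A2, for nonrandom $\phi\in L^2(0,1)$ and $q\in\mathcal S_n$,*
$$E(\langle\Xi q,\phi\rangle^2\mid\mathcal V)\le C\|q\|^2\|\phi\|^2/n. \tag{A5}$$
*If also $\|q\|_\infty=O(n^{1/5})\|q\|$ and $p\in\{1/2,1\}$, then*
$$n\|\Sigma_s^{-p}\,\Xi q\|^2=\{1+o_{\mathrm p}(1)\}\,\|q\|^2\sum_{j\le s}\sigma_j^2\alpha_j^{-2p}, \tag{A6}$$
*and the sum is of exact order $s^{2pa+1}$.*

*Proof.* We have $\langle\tilde X_k,\phi\rangle=\sum_lU_{kl}(\mathcal K\phi)(T_{kl})$, where
$$(\mathcal K\phi)(x)=\int_0^1\phi(t)\,(1,0)J(t)^{-1}z(x-t)\,K_h(x-t)\,\mathrm dt .$$
Since $|\mathcal K\phi|\le CK_h*|\phi|$, the operator $\mathcal K$ is bounded on $L^2$ and on $L^\infty$, uniformly in $n$. As $N$ is bounded, (A5) follows.

Mercer's theorem gives $\|\phi_j\|_\infty\le C\alpha_j^{-1/2}$, and the eigenvalue equation gives $\|\phi_j'\|_\infty\le C\alpha_j^{-1}$. On $[h,1-h]$,
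$$J(t)=E(N)f_T(t)\,\mathrm{diag}\Big\{1,\int y^2K(y)\,\mathrm dy\Big\}+O(h).$$
For $j\le s$, the difference $\mathcal K\phi_j-\phi_j/\{E(N)f_T\}$ is therefore $O(hs^a)$ on $[2h,1-2h]$ and $O(s^{a/2})$ elsewhere. Its $L^2$ norm tends to zero uniformly in $j\le s$, because $hs^a\to0$.

Now separate the terms with equal and unequal visit indices in the second moment. By Assumption 3, and since the squared conditional mean is $O(\theta^2n^{1/5})=o(1)$,
$$E(\langle\zeta_k,\phi_j\rangle^2\mid\mathcal V)=\sigma_j^2+\frac{E\{N(N-1)\}}{\{E(N)\}^2}\,\alpha_j+o(1)$$
uniformly in $k$ and $j\le s$. Also $E(\langle\zeta_k,\phi_j\rangle^4\mid\mathcal V)\le C\int(\mathcal K\phi_j)^4\le Cs^a$.

Take $\|q\|=1$. The left-hand side of (A6) is
$$n^{-1}\sum_{k,k'}q_kq_{k'}\langle\Sigma_s^{-p}\zeta_k,\Sigma_s^{-p}\zeta_{k'}\rangle .$$
Since $\sigma_j^2\asymp1$ and $\alpha_j\asymp j^{-a}$, its conditional mean is $\{1+o(1)\}\sum_{j\le s}\sigma_j^2\alpha_j^{-2p}\asymp s^{2pa+1}$. The conditional covariance of $\Sigma_s^{-p}\zeta_k$ has rank at most $s$ and norm $O(s^{2pa})$, so the terms with $k\ne k'$ have total variance $O(s^{4pa+1})$. Those with $k=k'$ have total variance $O(n^{-1}\|q\|_\infty^2s^{4pa+2+a})$. Both are $o(s^{4pa+2})$, and Chebyshev's inequality gives (A6). □

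**Lemma A3.** *Suppose that Assumptions 1–4, A1 and A2 hold. Let $A$ be nonrandom and nonnegative definite with range in $\mathcal S_n$, with $\mathrm{tr}(A)=O(n^{1/10})$ and $\langle r,Ar\rangle=O(1)$. Put $Mq=\theta\langle\hat r,q\rangle\gamma+\Xi q$. For $p\in\{0,1/2,1\}$, in operator norm,*
$$\|(\hat\Sigma_s^{-p}\hat M-\Sigma_s^{-p}M)A^{1/2}\|=o_{\mathrm p}(s^{pa}n^{-1/2}),\qquad\|\Sigma_s^{-p}\,\Xi A^{1/2}\|^2=O_{\mathrm p}\{s^{2pa+1}\,\mathrm{tr}(A)/n\}.$$

*Proof.* The second bound follows by summing (A5) over orthonormal bases.

For the first, (A3) gives $\|A^{1/2}\hat r\|=O_{\mathrm p}(1)$. Given $\mathcal V$, the mean of $D_k$ is $\theta\hat r_k$ times a bounded function that does not depend on $k$, and $E(\|D_k\|^2\mid\mathcal V)\le C/h$. Hence
$$E(\|\mathcal DA^{1/2}\|_{\mathrm H}^2\mid\mathcal V)\le C\theta^2\|A^{1/2}\hat r\|^2+C\,\mathrm{tr}(A)/(nh).$$
Thus $\|\mathcal DA^{1/2}\|$ and $\|\hat MA^{1/2}\|$ are $o_{\mathrm p}(n^{-1/4})$.

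We use the standard perturbation inequalities (Bosq, 2000, Ch. 4). They state that $|\hat\alpha_j-\alpha_j|\le\|\hat\Sigma-\Sigma\|$ and that, for a suitable sign, $\|\hat\phi_j-\phi_j\|$ is at most $2^{3/2}\|\hat\Sigma-\Sigma\|$ divided by the distance from $\alpha_j$ to the other eigenvalues. Consequently
$$\Big(\sum_{j\le s}\|\hat\phi_j-\phi_j\|^2\Big)^{1/2}+\max_{j\le s}|\hat\alpha_j/\alpha_j-1|=O_{\mathrm p}(s^{a+3/2}n^{-1/3})=O_{\mathrm p}(n^{-1/4}),$$
so that $\|\hat\Sigma_s^{-p}-\Sigma_s^{-p}\|=O_{\mathrm p}(s^{pa}n^{-1/4})$.

In $\hat\Sigma_s^{-p}\hat MA^{1/2}$, replace in turn $\hat\Sigma_s^{-p}$ by $\Sigma_s^{-p}$, $\hat J$ by $J$, and $\gamma_h$ by $\gamma$. By the preceding bounds and (A4), the three errors are $s^{pa}$ times $o_{\mathrm p}(n^{-1/2})$, $o_{\mathrm p}(n^{-7/12})$ and $O_{\mathrm p}(\theta h^2)$. Each is $o_{\mathrm p}(s^{pa}n^{-1/2})$. □

### *Proofs of the theorems*

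Put $x=\frac12\log\{u/(1-u)\}$ and $\eta_x=c_u/\|c_u\|$. Since $\langle c_u,c_v\rangle=\min(u,v)-uv$, we have $\langle\eta_x,\eta_y\rangle=k_1(x-y)$. Let $\omega$ be the image of $u(1-u)W(\mathrm du)$ on the $x$-axis, and regard $\Omega$ as a function of $x$. Then
$$A_W=\int\eta_x\otimes\eta_x\,\omega(\mathrm dx),\qquad\Omega(x)=\langle\eta_x,A_W\eta_x\rangle=\int\mathrm e^{-2|x-y|}\,\omega(\mathrm dy).$$
The weight $W_*$ corresponds to $\omega(\mathrm dx)=2\,\mathrm dx$.

A profile of bounded variation equals $\int c_u\,\mathrm dr(u)$ almost everywhere, which proves (8). In particular, each $r\in\mathcal M$ has the form $\int\eta_x\,\nu(\mathrm dx)$ with $\nu$ finite and nonnegative. We call such a function a staircase if $\nu$ has finite support. As (3) is invariant under rescaling of $r$, we do not normalize staircases.

*Proof of Proposition* 1. Write $A=A_W$, and take $r=\eta_x+t\eta_y$ with $t=\{\Omega(x)/\Omega(y)\}^{1/2}$. Then $\|r\|\ge1$, $\langle r,Ar\rangle\le4\Omega(x)$ and $\|Ar\|\ge\langle\eta_y,Ar\rangle\ge t\Omega(y)$. Hence
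$$\mathcal E(A,r)\le16\,\Omega(x)/\Omega(y), \tag{A7}$$
which gives the upper bound. If $\omega$ is finite, then $\Omega(x)\to0$ as $|x|\to\infty$, so $\mathcal E(W)=0$.

For the lower bound we may assume that $\Omega$ is bounded. The triangle inequality gives $\langle\eta_x,A\eta_y\rangle\ge k_1(x-y)\Omega(x)$, so $\langle r,Ar\rangle\ge\inf\Omega$ for $r\in\mathcal M$. Taking Fourier transforms shows that $k_1=\frac12k_1^2+\frac34k_1*k_1^2$. By the Schur test,
$$\|A\|\le\sup_x(k_1*\omega)(x)\le2\sup\Omega. \tag{A8}$$
The result follows from $\|Ar\|^2\le\|A\|\langle r,Ar\rangle$. □

*Proof of Theorem* 1. (i) Let $A_0=A_{W_*}/2$. For $r=\int\eta_x\,\nu(\mathrm dx)$,
$$\|r\|^2=Q_1(\nu),\qquad\langle r,A_0r\rangle=Q_2(\nu),\qquad\|A_0r\|^2=Q_3(\nu).$$
Lemma A1 therefore gives $\mathcal E(W_*)\ge\mathcal E_*$.

For the reverse inequality, fix a twice continuously differentiable $\chi\ge0$ supported on $[-1,1]$ with $\chi(0)=1$, and put $\chi_L=\chi(\cdot/L)$. For $z\in[0,d]$ let
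$$\nu_z=\sum_{j\in\mathbb Z}\chi_L(z+jd)\,\delta_{z+jd},$$
and let $r_z$ be the corresponding staircase. Put $m_z=\sum_j\chi_L^2(z+jd)$, which is of order $L$. Since $\sum_j\{\chi_L(z+jd)-\chi_L(z+jd+ld)\}^2\le Cl^2/L$, we have
$$Q_i(\nu_z)=S_i\,m_z+O(L^{-1})\qquad(i=1,2,3), \tag{A9}$$
uniformly in $z$. Thus $\mathcal E(A_0,r_z)\to\mathcal E_*$ as $L\to\infty$.

(ii) Let $A=A_W$, and suppose that $\mathcal E(A,r)\ge\mathcal E_*$ for every staircase. We show that $\omega$ is a multiple of Lebesgue measure, by averaging over translations in the manner of Hunt and Stein. By (A7), $\Omega$ is bounded. Hence $\sup_x\omega[x,x+1]<\infty$, and $A$ is bounded by (A8).

Put $p_z=A_0r_z$ and $\psi_z=Ar_z$. By (A9),
$$\mathcal E_*^{1/2}\|r_z\|=2\mu\|p_z\|\{1+O(L^{-2})\},\qquad\|p_z\|\asymp L^{1/2},\qquad\|\psi_z\|=O(L^{1/2}).$$
The hypothesis $\langle r_z,\psi_z\rangle\ge\mathcal E_*^{1/2}\|r_z\|\|\psi_z\|$ now yields
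$$0\le2\mu\big(\|p_z\|\|\psi_z\|-\langle p_z,\psi_z\rangle\big)\le\langle r_z-2\mu p_z,\psi_z\rangle+O(L^{-1}). \tag{A10}$$

With $k_0=k_1-2\mu k_2$, the last inner product is $\int(k_1*\nu_z)(k_0*\nu_z)\,\mathrm d\omega$. Its integral over $z\in[0,d]$ equals $\int\Gamma_L\,\mathrm d\omega$, where
$$\Gamma_L(x)=\sum_{l\in\mathbb Z}\int\chi_L(x+y)\,\chi_L(x+y+ld)\,k_1(y)\,k_0(y+ld)\,\mathrm dy .$$
Expand the product of the two $\chi_L$ factors as
$$\chi_L^2(x)+\chi_L(x)\chi_L'(x)(2y+ld)+O\{(y^2+l^2)L^{-2}\}.$$
The first term contributes a multiple of $\sum_l(k_1*k_0)(ld)=S_2-2\mu S_3=0$. The second contributes zero by the symmetry $(y,l)\mapsto(-y,-l)$. Hence $|\Gamma_L|\le CL^{-2}$ everywhere. For $|x|>2L$, the support of $\chi_L$ also gives $|\Gamma_L(x)|\le C\mathrm e^{-|x|/2}$. Therefore $\int\Gamma_L\,\mathrm d\omega=O(L^{-1})$.

It follows that the middle expression in (A10) is $O(L^{-1})$ for some $z=z_L$. For this $z$ the ratio $t_L=\|\psi_z\|/\|p_z\|$ is bounded, and
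$$\|\psi_z-t_Lp_z\|^2=2t_L\big(\|p_z\|\|\psi_z\|-\langle p_z,\psi_z\rangle\big)\to0 .$$
Let $\varphi$ be twice continuously differentiable with compact support. The function $q=\frac12\int(\varphi-\varphi'')(y)\,\eta_y\,\mathrm dy$ satisfies $\langle q,\eta_x\rangle=\varphi(x)$, so
$$\int\varphi(x)\,(k_1*\nu_z)(x)\,\{\omega(\mathrm dx)-t_L\,\mathrm dx\}=\langle q,\psi_z-t_Lp_z\rangle\to0 .$$
Along a subsequence, $z_L\to z_0$ and $t_L\to t_0$. Then $k_1*\nu_z$ converges boundedly to the positive continuous function $\sum_jk_1(\cdot-z_0-jd)$. Since $\varphi$ is arbitrary, $\omega(\mathrm dx)=t_0\,\mathrm dx$.

(iii) Suppose that the infimum is at least $\mathcal E'>\mathcal E_*$ along a subsequence, and rescale so that $\Omega_n(0)=1$. For fixed $x$, the normalized functions $\eta_0+t\eta_x$ $(t>0)$ all belong to $\mathcal M(B_n)$ when $n$ is large. By (A7), $\limsup_n\Omega_n(x)\le16/\mathcal E'$ for every $x$.

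A further subsequence of $\omega_n$ therefore converges vaguely to a measure $\omega$ with bounded $\Omega$. Moreover,
$$\int_{|y|>R}\mathrm e^{-2|y|}\,\omega_n(\mathrm dy)\le\mathrm e^{-2R}\{\Omega_n(R)+\Omega_n(-R)\}.$$
Hence $\Omega(0)=1$, so $\omega$ defines a weight $W$, and $\langle r,A_{W_n}r\rangle\to\langle r,A_Wr\rangle$ for every staircase $r$. The quantity $\|A_{W_n}r\|^2$ is the integral of a fixed nonnegative continuous function against $\omega_n\times\omega_n$, so its lower limit is at least $\|A_Wr\|^2$. Thus $\mathcal E(A_W,r)\ge\mathcal E'$ for every staircase. The proof of (ii) makes $W$ a multiple of $W_*$, and (A9) then gives a contradiction.

For the last assertion, let $r\in\mathcal M(B)$ and $\Phi(u)=w_*(u)\langle c_u,r\rangle c_u$. Then $A_{W_n}r$ is a Riemann sum for $A_{W_*}r=\int\Phi(u)\,\mathrm du$. By (8), $\|\Phi(u)\|\le B\{u(1-u)\}^{-1/2}$. The points within $n^{-1/2}$ of an endpoint thus contribute $O(Bn^{-1/4})$ to both the sum and the integral.

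Elsewhere, write $\Phi(u)=\langle\eta_x,r\rangle\eta_x/\{u(1-u)\}$ and use $\|\eta_x-\eta_y\|^2\le2|x-y|$. This gives
$$\|\Phi(u)-\Phi(u')\|\le Cn^{-1/2}\{u(1-u)\}^{-3/2}\qquad(|u-u'|\le1/n).$$
Integrating, we obtain
$$\|A_{W_n}r-A_{W_*}r\|\le CBn^{-1/4}. \tag{A11}$$
Since $\|A_{W_*}r\|\ge\langle r,A_{W_*}r\rangle\ge\inf\Omega=2$, the two efficiencies differ by $o(1)$ uniformly on $\mathcal M(B_n)$. Part (i) completes the proof. □

*Proof of Theorem* 2. Rescale $A$ so that $\langle r,Ar\rangle=1$ and $\mathrm{tr}(A)=\tau$. Put $q_0=A^{1/2}r$, $\psi=Ar$ and $I=n\theta^2$. Then
$$\|q_0\|=1,\qquad1\le\|\psi\|^2=1/\mathcal E(A,r)\le\tau,\qquad\|\psi\|_\infty=O(n^{1/5}).$$
Let $v_n$ and $t_n$ be the first and second terms inside the large braces in (7). Then $v_n\asymp\|\psi\|^2s^{2a+1}/I$, and both terms tend to zero.

Let $\hat q$ be the leading right singular vector of $\theta^{-1}\hat\Sigma_s^{-1/2}\hat MA^{1/2}$. Then $\hat\beta$ is proportional to $\hat\Sigma_s^{-1}\hat MA^{1/2}\hat q$. Compare that operator with the rank-one map $q\mapsto\langle q_0,q\rangle\Sigma_s^{-1/2}\gamma$, whose norm tends to one. By Lemma A3, (A3) and (6), their difference has norm
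$$O_{\mathrm p}\big[\tau^{1/2}\{n^{-3/20}+(s^{a+1}/I)^{1/2}\}\big]=o_{\mathrm p}(\tau^{-1/2}).$$
The eigenvector perturbation inequality then gives $\|\hat q-q_0\|=o_{\mathrm p}(\tau^{-1/2})$, for a suitable sign.

Put $\xi=\theta^{-1}\Sigma_s^{-1}\Xi\psi$. Both bounds of Lemma A3 with $p=1$ now yield
$$\theta^{-1}\hat\Sigma_s^{-1}\hat MA^{1/2}\hat q=\langle A^{1/2}\hat r,\hat q\rangle\,\Pi_s\beta+\xi+o_{\mathrm p}\{(s^{2a+1}/I)^{1/2}\}.$$
The coefficient of $\Pi_s\beta$ tends to one in probability, and $\|\xi\|^2=\{1+o_{\mathrm p}(1)\}v_n$ by (A6). Dividing by that coefficient shows that $\hat\beta$ is proportional to $\beta+\Delta$, where
$$\Delta=\xi-(\beta-\Pi_s\beta)+o_{\mathrm p}(v_n^{1/2}).$$

The first two terms are orthogonal, so $\|\Delta\|^2=\{1+o_{\mathrm p}(1)\}(v_n+t_n)$. By (A5), $\langle\xi,\beta\rangle^2=O_{\mathrm p}(v_n/s)$, while $\langle\beta-\Pi_s\beta,\beta\rangle=t_n$. Hence $\langle\Delta,\beta\rangle^2=o_{\mathrm p}(v_n+t_n)$. Finally, $\|\beta\|$ is bounded away from zero and infinity, and
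$$\mathcal L(\hat\beta)=\frac{\|\beta\|^2\|\Delta\|^2-\langle\beta,\Delta\rangle^2}{\|\beta+\Delta\|^2}.$$
This proves (7). □

*Proof of Theorem* 3. (i) For the grid measure of $w_*$, $\mathrm{tr}(A)=2\sum_{k<n}k^{-1}$. By (A11) and Theorem 1, $\langle r,Ar\rangle\ge2-o(1)$ and $\mathcal E(A,r)\ge\mathcal E_*-o(1)$. Thus $\tau=O(\log n)$, and (6) holds because $b>1/2$. Assumption 4 holds because $(2a+3)/(2a+2b)<5/3$ and $\kappa\le1/10$. Both terms in (7) are $O(\delta_n)$.

(ii) We use the usual hypercube of Fourier coefficients, as in Hall & Horowitz (2007). Let $s\asymp(n\theta^2)^{1/(2a+2b)}$ and
$$\beta_\iota=t_s\phi_1+c_1s^{-b}\sum_{j=s+1}^{2s}\iota_j\phi_j,\qquad\iota\in\{-1,1\}^s,$$
where $t_s>0$ is chosen so that $\langle\beta_\iota,\Sigma\beta_\iota\rangle=1$. For small $c_1$ and large $n$, these functions belong to $\mathcal B$, have a common norm and have positive inner products.

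By the Varshamov–Gilbert bound, at least $2^{s/8}$ of the sign vectors differ pairwise in at least $s/8$ places. The squared sine of the angle between any two of the corresponding lines is at least $c\,c_1^2s^{1-2b}$. The sine is a metric on lines, and $\mathcal L$ is $\|\beta\|^2$ times its square.

For one subject, let $\gamma_T$ be the vector of values of $\gamma$ at the observation times. Let $\Sigma_T$ be the conditional covariance matrix of the measurement vector $U$; its eigenvalues are at least $\sigma^2$. Given $(N,T,U)$, the index $Z$ is normal with mean $\gamma_T^{\mathrm T}\Sigma_T^{-1}U$ and variance $1-\gamma_T^{\mathrm T}\Sigma_T^{-1}\gamma_T$. Relative to the law with $\theta=0$, the data of one subject therefore have density $1+\theta r(V)H_\beta$, where
$$H_\beta=\exp(\gamma_T^{\mathrm T}\Sigma_T^{-1}\gamma_T/2)\,\sin(\gamma_T^{\mathrm T}\Sigma_T^{-1}U).$$
This density exceeds $1/2$ for large $n$. Since $\|\Sigma_T^{-1/2}\gamma_T\|\le1$,
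$$E(H_\beta-H_{\beta'})^2\le C\,E\|\Sigma_T^{-1/2}(\gamma_T-\gamma_T')\|^2\le C\|\Sigma(\beta-\beta')\|^2 .$$

Bound the Kullback–Leibler divergence for one subject by the $\chi^2$ divergence. For $n$ subjects, the divergence between any two of our hypotheses is then at most $Cn\theta^2c_1^2s^{1-2a-2b}\le Cc_1^2s$. For small $c_1$, Fano's inequality (Tsybakov, 2009, Ch. 2) shows that every test among the hypotheses has maximal error probability at least $1/2$ for large $n$. As $s^{1-2b}\asymp\delta_n$, the claim follows.

(iii) With or without centring, $\mathrm{tr}(A)=O(1)$. Since $\langle c_v,r\rangle^2\le u$ for every $v$, we have $\langle r,Ar\rangle=O(n^{-\kappa})$. By (A3), $\theta\|A^{1/2}\hat r\|=O_{\mathrm p}(n^{-1/2})$. Lemma A3 with $p=0$ gives
$$\|\hat\Pi_s\hat MA^{1/2}\|^2=O_{\mathrm p}(s/n). \tag{A12}$$

Let $q=c_{\lfloor n/2\rfloor/n}$. Then $\langle q,Aq\rangle\asymp1$, $\|Aq\|\asymp1$ and $\|Aq\|_\infty=O(1)$. Apply Lemma A3 with $p=1/2$ to the vector $A^{1/2}q$, and (A6) to $Aq$. The largest eigenvalue $\hat\lambda$ of $\hat\Sigma_s^{-1}\hat\Lambda$ then satisfies
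$$\hat\lambda=\|\hat\Sigma_s^{-1/2}\hat MA^{1/2}\|^2\ge cs^{a+1}/n$$
with probability tending to one.

Take $\|\hat\beta\|=1$. Since $\hat\beta$ lies in the range of $\hat\Pi_s$, (A12) gives
$$\hat\lambda\langle\hat\beta,\hat\Sigma\hat\beta\rangle=\langle\hat\beta,\hat\Lambda\hat\beta\rangle=O_{\mathrm p}(s/n).$$
Hence $\langle\hat\beta,\Sigma\hat\beta\rangle=O_{\mathrm p}(s^{-a}+n^{-1/3})$, and $\langle\hat\beta,\phi_j\rangle\to0$ in probability for each fixed $j$. The tails $\sum_{j>l}b_j^2$ vanish uniformly on $\mathcal B$ as $l\to\infty$, so $\langle\hat\beta,\beta\rangle\to0$ in probability. □

## References

Anderson, T. W. & Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* **23**, 193–212.

Bosq, D. (2000). *Linear Processes in Function Spaces*. New York: Springer.

Chen, C.-H. & Li, K.-C. (1998). Can SIR be as popular as multiple linear regression? *Statist. Sinica* **8**, 289–316.

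Chen, R., Tian, S., Huang, D., Lin, Q. & Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Cohn, H. & Elkies, N. (2003). New upper bounds on sphere packings I. *Ann. Math.* **157**, 689–714.

Cohn, H. & Kumar, A. (2007). Universally optimal distribution of points on spheres. *J. Am. Math. Soc.* **20**, 99–148.

Cook, R. D. & Ni, L. (2005). Sufficient dimension reduction via inverse regression: A minimum discrepancy approach. *J. Am. Statist. Assoc.* **100**, 410–28.

Cook, R. D. & Zhang, X. (2014). Fused estimators of the central subspace in sufficient dimension reduction. *J. Am. Statist. Assoc.* **109**, 815–27.

Duan, N. & Li, K.-C. (1991). Slicing regression: A link-free regression method. *Ann. Statist.* **19**, 505–30.

Gastwirth, J. L. (1966). On robust procedures. *J. Am. Statist. Assoc.* **61**, 929–48.

Hall, P. & Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70–91.

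Hodges, J. L. & Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the *t*-test. *Ann. Math. Statist.* **27**, 324–35.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Am. Statist. Assoc.* **86**, 316–27.

Lin, Q., Li, X., Huang, D. & Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1–20.

Ma, Y. & Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* **41**, 250–68.

Tian, S., Yu, Z. & Chen, R. (2023). Functional slicing-free inverse regression via martingale difference divergence operator. arXiv:2307.12537.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Yan, S. & Yao, F. (2026a). Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.

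Yan, S. & Yao, F. (2026b). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Lei, E. & Wu, Y. (2015). Effective dimension reduction for sparse functional data. *Biometrika* **102**, 421–37.

Zeng, B., Yu, Z. & Wen, X. M. (2014). A note on cumulative mean estimation. In *Proc. Joint Statistical Meetings*. American Statistical Association.

Zhang, J. (2002). Powerful goodness-of-fit tests based on the likelihood ratio. *J. R. Statist. Soc.* B **64**, 281–94.

Zhu, L.-P., Zhu, L.-X. & Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Am. Statist. Assoc.* **105**, 1455–66.
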